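# Sharp lower bounds for discrete diffusion sampling under every coordinatewise forward process

Claude

*Autonomous unpublished manuscript*

## Abstract

Dmitriev, Huang and Wei proved that the leave-one-out sampler for uniform and remasking diffusion reaches KL error $\varepsilon$ in $\widetilde O(D/\varepsilon)$ steps, where $D$ is the dual total correlation of the target. They left open what other forward processes and higher-order samplers can achieve. We show that no coordinatewise forward process improves this rate, including its hidden logarithm. For $D\ge1$ and $d^{\gamma}\le D/\varepsilon\le d^{1-\gamma}$, we construct a single distribution on $\{\pm1\}^d$ on which the sampler needs
$$N=\Omega_\gamma\Big(\frac D\varepsilon\log d\Big)$$
steps under every such process and every time grid. The denoiser is exact, the process may be designed with full knowledge of the target, and the error is that of the output, in KL divergence or total variation. For the uniform process, the same bound holds for Runge–Kutta and multistep schemes of any fixed order on the usual logarithmic time horizon. We also prove a matching upper bound in total variation. Thus the known KL guarantee is optimal up to a constant, while its consequence in total variation improves from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ and no further.

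## 1 Introduction

A discrete diffusion sampler updates many coordinates with one evaluation of its denoiser, at the price of ignoring the dependence among those updates. Dmitriev, Huang and Wei (2026b), henceforth DHW, bound this price through the dual total correlation
$$\mathrm{DTC}(q)=\mathcal H(X)-\sum_{i=1}^d\mathcal H(X^i\mid X^{-i}),\qquad X\sim q.$$
For binary data with $\mathrm{DTC}(q)\le D$, $D\ge 1$, and an exact denoiser, their Theorem 1 gives KL error $\varepsilon$ in $O((D/\varepsilon)\log(d/\varepsilon))$ steps.

### 1.1 Possible sources of improvement

There are four reasons to suspect that this rate can be improved.

1. The proof charges for the whole trajectory, although the sampler can repair mistakes before it stops.
2. The grid is not adapted to the target.
3. Only two forward processes are considered. On particular targets, changing the reference law alone can save a polynomial factor (Wainwright, 2026).
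4. The scheme is of first order, and second-order schemes exist (Ren et al., 2025).

The last two points appear among the open directions of DHW. Their Bayes-optimal sampler makes sense for any forward process that acts on coordinates independently, which suggests the following question.

> *If the denoiser is exact and the forward process, grid and order of the scheme are chosen for the target, can one always sample in $o((D/\varepsilon)\log d)$ steps?*

### 1.2 Weak signals from an exact denoiser

Informally, our target is mostly uniform, with mass $2\varepsilon$ placed near the words of a large code. A run reaches the code only if some word acquires appreciable posterior weight. We spread the noise levels at which this can happen over about $(D/\varepsilon)\log d$ positions. An exact denoiser does report the small weights that it sees elsewhere, but the resulting drift is negligible against the sampler's own noise. A short run therefore behaves as if the data were uniform.

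### 1.3 Our main contributions

- **One target that is hard for all forward processes.** Theorem 1 covers arbitrary state spaces, asymmetric noise and a separate clock for each coordinate, all chosen after the target is fixed.
- **No worst-case gain from higher order.** Theorem 2 shows that explicit Runge–Kutta and multistep discretizations of the reverse uniform process improve the dependence on neither $D$ nor $\varepsilon$.
- **A matching bound in total variation.** Theorem 3 shows that the DHW sampler attains the lower bound in total variation as well as in KL divergence.

### 1.4 Notation

Superscripts index coordinates, and $x^{-i}$ is $x$ without coordinate $i$. We write $\mathcal H$, $\mathrm I$, $\mathsf{KL}$ and $\mathsf{TV}$ for entropy, mutual information, KL divergence and total variation. Logarithms are natural unless a base is shown, $|m|$ is the Euclidean norm, and $\lesssim$ and $\asymp$ hide universal constants.

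The squared Hellinger distance is $\mathsf h(P,Q)=1-\int\sqrt{\mathrm dP\,\mathrm dQ}$. It is subadditive over products, and $2\mathsf h$ is at most both the KL divergence and the $\chi^2$ divergence.

### 1.5 Other related works

**Adaptive guarantees and their sharpness.** Wainwright (2026) and Chen and Wang (2026) obtained DTC bounds for uniform diffusion independently of DHW. Wainwright also determines the fine-grid asymptotics of the accumulated discretization error. For masking, Chen, Cong and Li (2025) and Lavenant and Zanella (2025) characterize the KL error averaged over unmasking orders. Both quantities only bound the output error from above. The lower bound of Dmitriev, Huang and Wei (2026a) is specific to $\tau$-leaping for the uniform process.

**Query lower bounds.** The closest constructions are the random codes of Xun and Price (2026), which Chen and Wang (2026) carried over to uniform and masked diffusion. For Gaussian diffusion, Chen et al. (2026) and the preprint arXiv:2612.27482 split the mass among codebooks of many sizes, and the latter mixes them into a uniform background. Our target uses both devices.

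Those results apply to all algorithms, but they fix the forward process, hide the code, and use the permitted score error to erase weak signals. Ours concern specified classes of samplers, with a public target, exact scores and a freely chosen process. The new steps are a bound on the effect of the unerased signals and a proof that one code works for all processes. For the latter we borrow the idea of doubly exponential concentration from soft covering (Cuff, 2016).

**Total variation.** First-order rates are known for Gaussian diffusion (Li and Yan, 2025; Liang, Huang and Chen, 2025). Liang et al. (2026) give a direct total variation analysis of masked diffusion with dimension-dependent bounds.

## 2 Problem setup

### 2.1 Coordinatewise forward processes

Let $X\sim q$ take values in $\{\pm1\}^d$. We write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation when $X$ is instead uniform.

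**Definition 1.** An $N$-step *coordinatewise forward process* consists of Markov chains
$$X^i\to Y_N^i\to Y_{N-1}^i\to\dots\to Y_0^i,\qquad i\in[d],$$
on standard Borel spaces, run with independent randomness. The kernels may depend on the coordinate, the step and $q$. With $m_k^i=\mathbb E_0[X^i\mid Y_k^i]$, we require
$$\mathbb E_0(m_N^i)^2\ge 1/2\quad\text{for all } i.\tag{1}$$

The time grid is part of this definition. Condition (1) holds when $Y_N=X$, and it also permits early stopping. At time $t$, the quantity $\mathbb E_0(m^i)^2$ equals $e^{-2t}$ for the uniform process. For the remasking process of DHW it equals $e^{-t}/\cosh(\varrho t)$, where $\varrho=\sqrt{1-p_M}$. Stopping at any $\delta\le1/3$ is therefore allowed.

The definition also includes masking in any prescribed order, random walks on auxiliary states, and Gaussian noise added to token embeddings. We denote the law of $Y_N$ by $q_{\rm end}$.

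### 2.2 Bayes-optimal sampler

The sampler draws $Y_0$ from its law under $\mathbb P_0$. This is the initialization of DHW, and it is exact when $Y_0$ is pure noise. Given $Y_k$, it draws the coordinates $Y_{k+1}^i$ independently from their true conditional laws. Its output $Y_N$ has law $p_{\rm output}$. For the uniform and remasking processes, this is Algorithm 1 of DHW with the exact denoiser.

Given $X^i=x$, the variable $Y_k^i$ has density $1+xm_k^i$ with respect to its law under $\mathbb P_0$. The leave-one-out denoiser is thus $\mathbb E[X^i\mid Y_k^{-i}]=a^i(m_k)$, where
$$a^i(m)=\frac{\mathbb E_q\big[X^i\prod_{j\ne i}(1+m^jX^j)\big]}{\mathbb E_q\big[\prod_{j\ne i}(1+m^jX^j)\big]}.\tag{2}$$
By Bayes' rule, coordinate $i$ moves according to
$$\frac{1+a^i(m_k)\,m^i_{k+1}}{1+a^i(m_k)\,m_k^i}\;\mathbb P_0(\mathrm dY_{k+1}^i\mid Y_k^i).\tag{3}$$
The function $a$ depends only on $q$. This is what allows us to treat all forward processes together.

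### 2.3 Higher-order schemes

For the uniform process, evaluating the score at state $y$ and time $t$ amounts to evaluating $a(e^{-t}y)$.

**Definition 2.** A *flip scheme* generates $Z_0,\dots,Z_K\in\{\pm1\}^d$, with $Z_0$ uniform, and outputs $Z_K$. It makes $N$ evaluations $a_l=a(e^{-\tau_l}Z_{k_l})$, where $\tau_l\ge0$. Stage $k$ takes a designated earlier state and flips its coordinates independently with probabilities $f_k^i$. These may depend on the whole past, subject to
$$|f_k^i-f_k|\le f_k\sum_{l:\,k_l<k}\beta_{kl}\,e^{-\tau_l}|a_l^i|\tag{4}$$
whenever all $|a_l^i|\le1/2$. The indices, the times and the numbers $f_k\in(0,1/2]$ and $\beta_{kl}\ge0$ are deterministic but may depend on $q$. The *weighted duration* of the scheme is
$$\Gamma=\max\Big\{1,\ \sum_kf_k\Big(\sum_l\beta_{kl}\Big)^2\Big\}.$$

To see what this covers, note that the reverse flip rate is
$$\lambda^i=\frac12\cdot\frac{1-e^{-t}a^iy^i}{1+e^{-t}a^iy^i},\qquad\text{so}\quad|\lambda^i-\tfrac12|\le2e^{-t}|a^i|\ \text{ when } |a^i|\le\tfrac12.$$
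Consider a stage of length $\Delta\le1$ that uses the rate $\lambda=(\sum_l\alpha_l\lambda_l)_+$ with $\sum_l\alpha_l=1$. With $z=\Delta\lambda$, its flip probability is:

- $\min(z,1)$ for an Euler step;
- $(1-e^{-2z})/2$ for $\tau$-leaping, with jumps read as flips;
- $1-e^{-z}$ for truncated $\tau$-leaping.

Each function is 1-Lipschitz in $z$ and takes a value in $[\Delta/4,1/2]$ at $z=\Delta/2$. So (4) holds with $\beta_{kl}=8|\alpha_l|$.

A Runge–Kutta or multistep method built from such stages, with a fixed number of stages per step and bounded coefficients, therefore has $\Gamma=O(1+T)$ on horizon $T$. The two second-order methods of Ren et al. (2025) have this form.

## 3 A target that is hard for every forward process

Fix integers $H$ and $n$ and a mass $p$, with $H$ larger than a universal constant and
$$\frac1{5H}\le p\le\frac12,\qquad1024H\le n\le \min\{d,e^{H/50}\}.\tag{5}$$
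Let $L=\lfloor\log_4(n/(128H))\rfloor$. Then $L\ge1$, $L\asymp\log(n/H)$, $L\le H$ and $HL^2\le n$.

For each *scale* $j\in[L]$ and *size* $h\in\{H+1,\dots,2H\}$, take a list of $2^h$ words in $\{\pm1\}^n$. Give each word $c$ in this list the amplitude $\rho_c=2^{-j}$ and the weight $\pi_c=p/(LH2^h)$. Sums over $c$ run over all entries of all lists. Define
$$q(x)=2^{-d}\Big[1-p+\sum_c\pi_c\prod_{i=1}^n(1+\rho_cc^ix^i)\Big].\tag{6}$$
Coordinates beyond $n$ are independent fair signs. They have $a^i=0$ and do not affect the others, so we omit them from now on.

For $m\in[-1,1]^n$, put
$$w_c=\pi_c\prod_i(1+\rho_cc^im^i),\qquad w_c^{-i}=\frac{w_c}{1+\rho_cc^im^i}\le2w_c.$$
Then (2) becomes
$$a^i(m)=\frac{\sum_c\rho_cc^iw_c^{-i}}{1-p+\sum_cw_c^{-i}}\in\Big[-\frac12,\frac12\Big].\tag{7}$$
In particular, flipping one coordinate changes $q$ by a factor of at most 3. The difficulty of this target does not come from large scores.

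We measure the effect of an evaluation at $m$, used in a step with coordinate variances $v\in[0,n]^n$, by
$$\varphi(m,v)=\min\Big\{1,\sum_iv^ia^i(m)^2\Big\}.$$
Call a law $\nu$ of $(m,v)$ *admissible* if the pairs $(m^i,v^i)\in[-1,1]\times[0,n]$ are independent and $\mathbb E_\nu m^i=0$ for every $i$. The following estimate, proved in Appendix B.1, drives all our lower bounds.

**Proposition 1.** Under (5), the words can be chosen so that every admissible $\nu$ satisfies
$$\mathbb E_\nu\varphi(m,v)\lesssim\frac p{L\sqrt H}\;\mathbb E_\nu\sqrt{\frac{\sum_iv^i}{H+|m|^2}}+n^{-3}.$$

## 4 Main results

Throughout, $D\ge1$, $0<\varepsilon\le1/4$ and $M=D/\varepsilon$. The constants $c_0,C_0>0$ are universal. We say that a sampler *fails* if both
$$\mathsf{TV}(q_{\rm end},p_{\rm output})\ge\varepsilon\quad\text{and}\quad\mathsf{KL}(q_{\rm end}\|p_{\rm output})\ge\varepsilon.$$
The proofs are in Appendix B.

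**Theorem 1.** Suppose $C_0\le M\le d/C_0$. There is a distribution $q$ on $\{\pm1\}^d$ with $\mathrm{DTC}(q)\le D$ on which the Bayes-optimal sampler fails for every coordinatewise forward process with
$$N\le c_0M\log\min\{M,d/M\}.$$

The target is chosen first, so the process may depend on every word of the code. When $Y_N=X$, the event that witnesses failure is the same for all processes. The bound then also holds for a randomly drawn process, such as a random unmasking order.

*Proof sketch.* Compare the sampler with the run in which $a\equiv0$, which almost never approaches the code. Let $J_k=\mathbb E_0|m_k|^2$ and $r_k=(H+J_{k+1})/(H+J_k)$. By Proposition 1, step $k$ contributes at most about $p\sqrt{r_k-1}/(L\sqrt H)$ to the squared Hellinger distance between the two runs. Whatever the process, $\sum_k\log r_k\lesssim L$. The total is therefore at most about $p\sqrt{N/(HL)}$, which is too small to move mass $p$ onto the code.

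**Bounded steps and higher order.** The next result recovers the full logarithm even when $M$ is only logarithmic in $d$. It also addresses the question of DHW about higher-order samplers.

**Theorem 2.** Suppose $C_0\log d\le M\le d/C_0$ and $d\ge2$. There is a distribution $q$ on $\{\pm1\}^d$ with $\mathrm{DTC}(q)\le D$ for which the following hold.

1. The Bayes-optimal sampler fails for every coordinatewise forward process with $J_{k+1}\le e^2J_k$ for all $k$ and $N\le c_0M\log(d/M)$.
2. Every flip scheme with $N\Gamma\le c_0M\log^2(d/M)$ fails. Here $q_{\rm end}$ is the law of the uniform process at any time $\delta\in[0,1/3]$.

Part 1 covers the uniform and remasking processes on all grids with steps of length at most one, as required by DHW. In part 2, if $\Gamma=O(\log d)$ and $M\le d^{1-\gamma}$, then $\Omega_\gamma((D/\varepsilon)\log d)$ evaluations are necessary whatever the order of the scheme. This is compatible with higher-order convergence for each fixed target, because our target depends on $\varepsilon$.

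**A matching upper bound.** Pinsker's inequality turns the guarantee of DHW into $\widetilde O(D/\varepsilon^2)$ steps for total variation error $\varepsilon$. The next theorem closes the gap with Theorem 1. Here $q_t$ is the forward marginal and $q_{\rm noise}$ is the initial law. The number $\varepsilon_{\rm score}$ bounds the step-weighted sum of score entropy losses on the grid, as in Assumption 1 of DHW.

**Theorem 3.** Let $q$ be any distribution on $[S]^d$, and consider the uniform or remasking process. Let $0=t_0<\dots<t_N=T-\delta<T$ satisfy $t_{k+1}-t_k\le\kappa\min(1,T-t_{k+1})$, with $\kappa\in(0,1)$. Then Algorithm 1 of DHW satisfies
$$\mathsf{TV}(q_\delta,p_{\rm output})\lesssim\mathsf{TV}(q_T,q_{\rm noise})+d\delta+\sqrt{\varepsilon_{\rm score}}+\kappa\,(1+\mathrm{DTC}(q)).$$

Let $N^*(q,\varepsilon)$ be the fewest steps, over all coordinatewise forward processes, with which the Bayes-optimal sampler has error below $\varepsilon$.

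**Corollary 1.** Fix $\gamma\in(0,1/2)$. For large $d$ and $d^\gamma\le D/\varepsilon\le d^{1-\gamma}$, in either KL divergence or total variation,
$$\sup_{q\text{ on }\{\pm1\}^d:\ \mathrm{DTC}(q)\le D}N^*(q,\varepsilon)=\Theta_\gamma\Big(\frac D\varepsilon\log d\Big).$$
The uniform and remasking processes attain this order on a grid that depends only on $d$, $D$ and $\varepsilon$.

## 5 Discussion

In the worst case over targets with a given DTC, self-correction, tailored noise and higher-order stages gain at most a constant factor over the DHW sampler in the regime of Corollary 1. Two questions remain.

- When $D/\varepsilon=d^{o(1)}$, we obtain the factor $\log d$ only for bounded steps. For unrestricted grids, Theorem 1 gives $\log(D/\varepsilon)$.
- Our bounds do not apply to every algorithm that queries the denoiser. They exclude confidence-based ordering, rejection steps, and dynamics with little injected noise, all of which can amplify weak signals. Chen et al. (2026) use the last two to accelerate Gaussian diffusion. It would be useful to know how much amplification a given speedup requires.

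## A Technical preparations

The proofs of both lemmas are in Appendix C. The first is a stopped form of the Hellinger chain rule (Jayram, 2009; Foster et al., 2024).

**Lemma 1.** Let $P$ and $Q$ be laws of $(Z_0,\dots,Z_K)$ that agree on $Z_0$. Let $P_k$ and $Q_k$ be their densities for $(Z_0,\dots,Z_k)$ with respect to a common measure. Let $\eta_k$ be the squared Hellinger distance between their conditional laws of $Z_k$ given the past, and set
$$\eta=\mathbb E_P\min\Big\{1,\sum_k\eta_k\Big\}.$$
Then $Q(Q_k>4P_k\text{ for some }k)\le20\eta$. In particular, $Q(A)\le4P(A)+20\eta$ for every event $A$.

**Lemma 2.** Take $p=2\varepsilon$ and $H=\lfloor M/8\rfloor$, and assume (5). For any choice of words, the target (6) has the following properties.

1. $\mathrm{DTC}(q)\le D$.
2. Let $Q$ be the law of a sampler's run. Let $P$ be a reference run with the same initial law, whose output is distributed as $Y_N$ under $\mathbb P_0$. If $\eta\le p/4000$ in Lemma 1, then the sampler fails.

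## B Proof of our main results

### B.1 Proof of Proposition 1

Draw all words independently and uniformly, and write $\mathbb E_{\mathcal C}$ for the expectation over them.

**Step 1: a fixed pair $(m,v)$.** Let $V=\sum_iv^i$, which we may assume is positive. Put
$$\theta_c=\frac1{\rho_c\sqrt V},\qquad z_c=\min\{1,\rho_c^2Vw_c^2\}.$$
The event that some $w_c>\theta_c$ has probability at most $\sum_c\mathbb E_{\mathcal C}z_c$. Outside this event, (7) gives $|a^i|\le2|b^i|$, where
$$b^i=\sum_c\rho_cc^iw_c^{-i}\,\mathbf 1\{w_c^{-i}\le2\theta_c\}.$$
The summands are independent. They are centered because $c^i$ is independent of $w_c^{-i}$. Hence
$$\mathbb E_{\mathcal C}(b^i)^2\le4\sum_c\rho_c^2\,\mathbb E_{\mathcal C}\min(w_c,\theta_c)^2=\frac4V\sum_c\mathbb E_{\mathcal C}z_c,$$
and so $\mathbb E_{\mathcal C}\varphi\le17\sum_c\mathbb E_{\mathcal C}z_c$.

Let $W_j=\prod_i(1+2^{-j}c^im^i)$ for a uniform word $c$, and let $g_j=2^{-j}p\sqrt V/(LH)$. The contribution of scale $j$ to the last sum is
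$$T_j=\sum_{h=H+1}^{2H}2^h\,\mathbb E\min\{1,(2^{-h}g_jW_j)^2\}.$$
We bound it in two ways. First, for any $x>0$, summing two geometric series gives $\sum_h\min\{2^h,x^22^{-h}\}\le4x$. Since $\mathbb EW_j=1$,
$$T_j\le4g_j.\tag{8}$$
Second, use $\min(1,x^2)\le\sqrt x$ and $\frac12(\sqrt{1+y}+\sqrt{1-y})\le e^{-y^2/8}$ to obtain
$$T_j\le4\cdot2^H\sqrt{g_j}\,\exp(-4^{-j}|m|^2/8).\tag{9}$$

For scales with $4^{-j}|m|^2\ge16H$, apply (9). Since $g_j\le2^{-j}n$, they contribute at most $10\sqrt n\,e^{-H}\le n^{-3}$ in total. Over the remaining scales,
$$\sum_j2^{-j}\le\min\Big\{1,\frac{8\sqrt H}{|m|}\Big\}\le9\sqrt{\frac H{H+|m|^2}}.$$
Applying (8) to these scales yields
$$\mathbb E_{\mathcal C}\varphi(m,v)\lesssim\frac p{L\sqrt H}\sqrt{\frac V{H+|m|^2}}+n^{-3}.\tag{10}$$

**Step 2: concentration for a fixed admissible law.** Regard $\Phi_\nu=\mathbb E_\nu\varphi$ as a function of the words, and replace one word $c$ by $c'$. The denominator in (7) is at least $1/2$ and $|a^i|\le1/2$. So $a^i$ changes by at most
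$$2(w_c^{-i}+w_{c'}^{-i})\le4(w_c+w_{c'}).$$
Since $V\le n^2$, the value of $\varphi$ changes by at most $4n^2(w_c+w_{c'})$.

Admissibility gives $\mathbb E_\nu w_c=\pi_c$ for *every* word $c$. Thus $\Phi_\nu$ changes by at most $8n^2\pi_c$, and the squares of these bounds sum to at most $64n^42^{-H}$. McDiarmid's bounded differences inequality, together with $2^H\ge n^{34}$, gives
$$\Pr\big(\Phi_\nu>\mathbb E_{\mathcal C}\Phi_\nu+n^{-3}\big)\le\exp\Big(-\frac{2^H}{32n^{10}}\Big)\le e^{-n^{23}}.\tag{11}$$

**Step 3: all admissible laws.** By (7), $a^i$ is a weighted average of numbers in $[-1/2,1/2]$. The logarithm of each unnormalized weight has derivative in $[-1,1]$ with respect to each $m^j$. The derivative of $a^i$ is the covariance of these two quantities, so $|\partial a^i/\partial m^j|\le1$. For every choice of words, therefore,
$$|\varphi(m,v)-\varphi(m',v')|\le\|v-v'\|_1+n^2\|m-m'\|_1.\tag{12}$$

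Partition $[-1,1]\times[0,n]$ into $2n^{15}$ squares of side $n^{-7}$. Call two admissible laws equivalent if, for each coordinate and each square, their masses agree after rounding down to a multiple of $n^{-20}$. There are at most $(n^{20}+1)^{2n^{16}}\le e^{n^{17}}$ classes.

Equivalent laws $\nu$ and $\nu'$ can be coupled so that each coordinate falls in different squares with probability at most $n^{-5}$. By (12) and $0\le\varphi\le1$, we have $|\Phi_\nu-\Phi_{\nu'}|\le3n^{-4}$ for every choice of words.

Apply (11) to one representative of each class and take a union bound. With positive probability,
$$\Phi_\nu\le\mathbb E_{\mathcal C}\Phi_\nu+n^{-3}+6n^{-4}\quad\text{for all admissible }\nu.$$
Integrating (10) against $\nu$ completes the proof. ∎

### B.2 Proof of Theorem 1

Take $p=2\varepsilon$, $H=\lfloor M/8\rfloor$ and $n=\min\{d,\lfloor H^{3/2}\rfloor\}$. For large $C_0$, condition (5) holds; the bound $p\ge1/(5H)$ uses $D\ge1$. Moreover, $L\asymp\log\min\{M,d/M\}$. Choose the words by Proposition 1.

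Let $P$ be the law of $(Y_0,\dots,Y_N)$ under $\mathbb P_0$, and let $Q$ be the sampler's law. Under $P$, each sequence $(m_k^i)_k$ is a centered martingale. Set
$$v_k^i=\mathbb E_0[(m_{k+1}^i-m_k^i)^2\mid Y_k^i]\in[0,1].$$
The pair $(m_k^i,v_k^i)$ is a function of $Y_k^i$, so the law of $(m_k,v_k)$ is admissible. Also, $\mathbb E_0\sum_iv_k^i=J_{k+1}-J_k$.

By (3), the $\chi^2$ divergence of the sampler's move in coordinate $i$ from the reference move is
$$\frac{v_k^i\,a^i(m_k)^2}{(1+a^i(m_k)m_k^i)^2}\le4v_k^i\,a^i(m_k)^2.$$
Hence $\eta_{k+1}\le2\varphi(m_k,v_k)$.

The variable $|m_k|^2$ is a sum of independent $[0,1]$-valued variables, so its variance is at most its mean $J_k$. By Chebyshev's inequality,
$$\mathbb E_0\frac1{H+|m_k|^2}\le\frac1{H+J_k/2}+\frac{\min(1,4/J_k)}H\le\frac7{H+J_k}.$$
Proposition 1 and the Cauchy–Schwarz inequality now give
$$\eta\lesssim\frac p{L\sqrt H}\sum_{k=0}^{N-1}\sqrt{r_k-1}+Nn^{-3},\qquad r_k=\frac{H+J_{k+1}}{H+J_k}\ge1.\tag{13}$$

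The product of the $r_k$ is at most $R=1+n/H$, and $\log R\lesssim L$. We split the steps into two groups.

- If $r_k\le e^2$, then $r_k-1\le4\log r_k$. By Cauchy–Schwarz, these steps contribute at most $2\sqrt{N\log R}$ to the sum.
- For the other steps, $\sqrt{r_k}\ge2$. The sum of these square roots is at most their product, which is at most $\sqrt R\lesssim H^{1/4}$.

For small $c_0$ we have $N\le HL\le n$, so $Nn^{-3}\le p/H$. Altogether,
$$\eta\lesssim p\Big(\sqrt{\frac N{HL}}+H^{-1/4}\Big).$$
For small $c_0$ and large $C_0$, this gives $\eta\le p/4000$, and Lemma 2 applies. ∎

### B.3 Proof of Theorem 2

Keep $p$ and $H$ as above, and take $n=d$. Condition (5) holds because $C_0\log d\le M\le d/C_0$, and now $L\asymp\log(d/M)$. Choose the words by Proposition 1.

**Part 1.** Every $r_k$ is at most $e^2$. So (13) gives $\eta\lesssim p\sqrt{N/(HL)}+p/H$, and Lemma 2 applies.

**Part 2.** Let $P$ be the run in which stage $k$ flips every coordinate with probability $f_k$. Under $P$, every state is uniform. Define
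$$G_k=\sum_l\beta_{kl},\qquad\gamma_l=\sum_kf_kG_k\beta_{kl},\qquad\text{so that}\quad\sum_l\gamma_l\le\Gamma.$$
By (4), the bound $f_k\le1/2$ and Cauchy–Schwarz,
$$\eta_k\le\sum_i\frac{(f_k^i-f_k)^2}{2f_k(1-f_k)}\le f_kG_k\sum_l\beta_{kl}e^{-2\tau_l}|a_l|^2.$$
Consequently,
$$\min\Big\{1,\sum_k\eta_k\Big\}\le\sum_{l=1}^N\varphi(m_l,v_l),\qquad m_l=e^{-\tau_l}Z_{k_l},\quad v_l^i=\gamma_le^{-2\tau_l}.$$

For small $c_0$ we have $N\Gamma\le HL^2\le n$. Thus $N\le n$ and $v_l^i\le n$, and each $(m_l,v_l)$ has an admissible law under $P$. Since $\sum_iv_l^i=\gamma_l|m_l|^2$, Proposition 1 gives
$$\eta\lesssim\frac p{L\sqrt H}\sum_l\sqrt{\gamma_l}+\frac pH\le p\sqrt{\frac{N\Gamma}{HL^2}}+\frac pH.$$
Lemma 2 finishes the proof. ∎

### B.4 Proof of Theorem 3

We use the continuous-time notation of DHW. Let $(X_t)$ be the forward process, with rates $\mathsf Q$, and write $[u,\ell]$ for a grid interval in forward time. For $t\in[u,\ell]$ and a state $y$ differing from $X_t$ in coordinate $i$, the true and Bayes-optimal scores are
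$$s=\frac{q_t(y)}{q_t(X_t)},\qquad\tilde s=\frac{\mu(y^i)}{\mu(X_t^i)},\quad\text{where }\mu=\mathrm{Law}(X_t^i\mid X_\ell^{-i}).$$

Let $P$ and $\tilde P$ be the path laws on $[\delta,T]$ of the reverse process and the Bayes-optimal sampler, both started from $q_T$. Conditional laws at null states may be chosen arbitrarily. With $\xi(a,b)=a\log(a/b)-a+b$, Girsanov's formula gives
$$\mathcal L(q):=\mathsf{KL}(P\|\tilde P)=\int_\delta^T\mathbb E\sum_{y\ne X_t}\mathsf Q(y,X_t)\,\xi(s,\tilde s)\,\mathrm dt.$$
Put $F(t,v)=\sum_i\mathrm I(X_t^i;X_v^{-i})$ and $F_{tv}=\partial_t\partial_vF$. We use the following results of DHW.

- **(D1)** $\mathbb E[s\mid X_t^i,X_\ell^{-i}]=\tilde s$ for each transition of positive rate to a fixed value $y^i$ (their Lemma 1).
- **(D2)** $\mathcal L(q)=\sum_{[u,\ell]}\int_u^\ell\int_t^\ell F_{tv}\,\mathrm dv\,\mathrm dt\lesssim\kappa\,\mathrm{DTC}(q)$ (their Theorem 2 and Proposition 3).
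- **(D3)** $F_{tv}\ge0$, and $\min(1,t)F_{tv}(t,t)\lesssim-\frac{\mathrm d}{\mathrm dt}\mathrm{DTC}(q_t)$ (their Propositions 5 and 6).
- **(D4)** Replacing $\xi(s,\tilde s)$ by $\xi(\tilde s,\hat s)$ in the integral for $\mathcal L(q)$, where $\hat s$ is the learned score, gives a quantity $\mathcal L_{\rm approx}\lesssim\varepsilon_{\rm score}$ (their Proposition 4).

**Step 1: conditioning on one bit.** Let $B\in\{0,1\}$ be generated from $X_0$, with $\Pr(B=1\mid X_0)\in[1/3,2/3]$. Let $q^0$ and $q^1$ be the conditional laws of $X_0$. We claim that
$$\mathcal L(q^0)+\mathcal L(q^1)\lesssim\kappa(1+\mathrm{DTC}(q)).\tag{14}$$
We cannot simply apply the bound in (D2), because conditioning on a bit can increase DTC by order $d$.

Define $F^B$ like $F$, with mutual information conditional on $B$, and set
$$e(t,v)=-\partial_t\sum_i\mathrm I(B;X_t^i\mid X_v^{-i})\ge0,\qquad\bar e(t)=e(t,t)=-\frac{\mathrm d}{\mathrm dt}\mathrm I(B;X_t).$$
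Then $\int_0^\infty\bar e\le\log2$. The chain rule for mutual information gives $\partial_ve=F_{tv}-F^B_{tv}$. By (D2) and (D3), applied also to $q^0$ and $q^1$,
$$\partial_ve\le F_{tv},\qquad\mathbb E\mathcal L(q^B)-\mathcal L(q)=\sum_{[u,\ell]}\int_u^\ell[\bar e(t)-e(t,\ell)]\,\mathrm dt.\tag{15}$$

We next show that $\partial_te\le e/t$. A one-coordinate law started on $[S]$ satisfies, for $b\in[S]$,
$$\mu_t(b)=e^{-t}(\mu_0(b)+\zeta_t),\qquad\dot\mu_t(b)=\mathcal F_t-\mu_t(b),\qquad\mathcal F_t=e^{-t}\dot\zeta_t.$$
Here $\zeta_t=(e^t-1)/S$ for the uniform process and $\zeta_t=(\cosh\varrho t-1)/S$ for remasking (Lemma 2 of DHW). The masses of the auxiliary states do not depend on $\mu_0$. For two such laws with ratio $r_t=\mu_t/\mu'_t$, differentiation gives
$$-\frac{\mathrm d}{\mathrm dt}\mathsf{KL}(\mu_t\|\mu'_t)=\mathsf{KL}(\mu_t\|\mu'_t)+\mathcal F_t\sum_{b\in[S]}\big(r_t(b)-1-\log r_t(b)\big).\tag{16}$$
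For pure masking the last term is absent.

The KL term is nonincreasing. So is the sum, because $\zeta_t$ increases and each $r_t(b)$ therefore moves monotonically toward 1. Moreover $\dot{\mathcal F}_t\le\mathcal F_t/t$, since $\mathcal F_t$ is constant for the uniform process and $-1+\varrho\coth(\varrho t)\le1/t$ for remasking.

The function $e(t,v)$ is a sum of expectations of (16), taken with $\mu_0=\mathrm{Law}(X_0^i\mid B,X_v^{-i})$ and $\mu'_0=\mathrm{Law}(X_0^i\mid X_v^{-i})$. This proves $\partial_te\le e/t$.

It follows that $e(t,\ell)\ge\bar e(\ell)/(1+\kappa)$ on $[u,\ell]$. Therefore
$$\bar e(t)-e(t,\ell)\le\kappa\bar e(t)+\int_u^\ell(\bar e')_-.$$
With $\omega(t)=\min(1,t)$, equation (15) now gives
$$\mathbb E\mathcal L(q^B)-\mathcal L(q)\le\kappa\log2+\kappa\int_0^T\omega\,(\bar e')_-.$$

Since $\bar e'\le\bar e/t+F_{tv}(t,t)$, (D3) gives $\int_0^T\omega\,(\bar e')_+\lesssim1+\mathrm{DTC}(q)$. For small $\tau>0$, integration by parts gives $-\int_\tau^T\omega\bar e'\le\tau\bar e(\tau)+\log2$. Because $\bar e$ is integrable, $\liminf_{\tau\downarrow0}\tau\bar e(\tau)=0$. Hence $\int_0^T\omega\,(\bar e')_-\lesssim1+\mathrm{DTC}(q)$. Each value of $B$ has probability at least $1/3$, so (14) follows.

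**Step 2: correlation with the likelihood ratio.** Let
$$\Lambda=\log\frac{\mathrm dP}{\mathrm d\tilde P}=\sum_{\rm jumps}\log\frac s{\tilde s}-\int_\delta^T\sum_{y\ne X_t}\mathsf Q(y,X_t)(s-\tilde s)\,\mathrm dt.$$
We claim that
$$\mathbb E[B\Lambda]\lesssim\mathcal L(q)+\mathcal L(q^0)+\mathcal L(q^1).\tag{17}$$

Put $f(x)=\Pr(B=1\mid X_t=x)$, with value $1/2$ at null states, and let $g=f(y)-f(X_t)$. Given $B=1$, the reverse process has score $s^1=sf(y)/f(X_t)$. Compensating its jumps gives
$$\mathbb E[B\Lambda]=\int_\delta^T\mathbb E\sum_{y\ne X_t}\mathsf Q(y,X_t)\big[f(y)\,\xi(s,\tilde s)+g\,(s-\tilde s)\big]\,\mathrm dt.$$
The first term contributes at most $\mathcal L(q)$.

Define $\tilde f$ and $\tilde g$ in the same way, with the context $X_\ell^{-i}$ in place of $X_t^{-i}$. By (D1), we may replace $g$ by $g-\tilde g$ in the second term. Set $\alpha=g/f(X_t)$ and $\beta=g/(1-f(X_t))$. The scores of $q^1$ and $q^0$ satisfy
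$$s^1=s(1+\alpha),\qquad s^0=s(1-\beta),\qquad g=\frac{\alpha\beta}{\alpha+\beta},$$
with $0/0=0$. The same identities hold with tildes.

The map $(\alpha,\beta)\mapsto\alpha\beta/(\alpha+\beta)$ has partial derivatives in $[0,1]$ on each quadrant where $\alpha\beta>0$. Passing through the origin if necessary, we obtain
$$|g-\tilde g|\le|\alpha-\tilde\alpha|+|\beta-\tilde\beta|.$$
Next, $1+\alpha$ and $1+\tilde\alpha$ lie in $[1/2,2]$, and
$$(s+\tilde s)(\alpha-\tilde\alpha)=2(s^1-\tilde s^1)-(s-\tilde s)(2+\alpha+\tilde\alpha).$$
Using $\xi(a,b)\ge(a-b)^2/(2(a+b))$, we conclude that
$$|s-\tilde s|\,|\alpha-\tilde\alpha|\lesssim\frac{(s-\tilde s)^2+(s^1-\tilde s^1)^2}{s+\tilde s}\lesssim\xi(s,\tilde s)+\xi(s^1,\tilde s^1).$$
The same argument applies to $\beta$ and $s^0$. Finally, $P\le2P(\cdot\mid B=b)$ for $b\in\{0,1\}$. Integrating proves (17).

**Step 3: the exact denoiser.** Extend both $P$ and $\tilde P$ by drawing $X_0$ from its true conditional law given $X_\delta$. This leaves $\Lambda$ unchanged. Let $p'$ be the law of $X_0$ under $\tilde P$, and let $\psi=\mathbf 1\{q(X_0)>p'(X_0)\}$. Choose $B$ with $\Pr(B=1\mid X_0)=(1+\psi)/3$. By (14), (17) and (D2),
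$$\mathsf{TV}(q,p')\le\mathbb E_P[\psi(1-e^{-\Lambda})]\le\mathbb E_P[\psi\Lambda]=3\mathbb E[B\Lambda]-\mathcal L(q)\lesssim\kappa(1+\mathrm{DTC}(q)).$$

We have $P(X_0\ne X_\delta)\le d\delta$. Since $2\mathsf h\le\mathsf{KL}$, also $\tilde P(X_0\ne X_\delta)\le2d\delta+2\mathcal L(q)$. So the law of $X_\delta$ under $\tilde P$ is within $O(d\delta+\kappa(1+\mathrm{DTC}(q)))$ of $q_\delta$ in total variation.

**Step 4: estimation and initialization.** Restrict the paths to the grid, and let $\hat P$ be the law of the learned sampler started from $q_T$. Write $\tilde K_k$ and $\hat K_k$ for the step kernels of $\tilde P$ and $\hat P$.

Given $X_\ell$, each single coordinate $X_t^i$ has the same law under $P$ and $\tilde P$. Applying Girsanov's formula to each coordinate therefore gives
$$\sum_k\mathbb E_P\,\mathsf{KL}(\tilde K_k\|\hat K_k)\le\mathcal L_{\rm approx}.$$

Let $E$ be the event that the running density of $\tilde P$ ever exceeds four times that of $P$. Lemma 1 gives $\tilde P(E)\lesssim\mathcal L(q)$. Let $P^*$ use the kernels $\hat K_k$ until this first happens and $\tilde K_k$ afterward. Then
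$$\mathsf{KL}(\tilde P\|P^*)\le4\mathcal L_{\rm approx},\qquad\mathsf{TV}(P^*,\hat P)\le P^*(E)\le\tilde P(E)+\mathsf{TV}(\tilde P,P^*).$$
By Pinsker's inequality and (D4), $\mathsf{TV}(\tilde P,\hat P)\lesssim\sqrt{\varepsilon_{\rm score}}+\mathcal L(q)$. Changing the initial law costs at most $\mathsf{TV}(q_T,q_{\rm noise})$. ∎

### B.5 Proof of Corollary 1

The lower bound is Theorem 1, since $\min\{M,d/M\}\ge d^\gamma$.

For the upper bound, take $\kappa$ and $\delta$ to be small constant multiples of $\varepsilon/D$ and $\varepsilon/d$, and take $T$ to be a large constant multiple of $\log(d/\varepsilon)$. The proof of Theorem 1 of DHW gives $\mathsf{KL}(q_T\|q_{\rm noise})\le de^{-T}\log2$. The KL error is then below $\varepsilon$ by (D2), and the total variation error is below $\varepsilon$ by Theorem 3. The geometric grid has $O(\kappa^{-1}(T+\log(1/\delta)))$ steps, and $1/\varepsilon\le d$. ∎

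## C Proofs of results in Appendix A

### C.1 Proof of Lemma 1

Let $\sigma$ be the first $k<K$ such that $Q_k>4P_k$ or $\eta_1+\dots+\eta_{k+1}>1$, and let $\sigma=K$ if there is none. This is a stopping time, since $\eta_{k+1}$ depends only on $Z_0,\dots,Z_k$. Telescoping the affinity of the stopped laws gives
$$1-\int\sqrt{P_\sigma Q_\sigma}=\sum_k\int\mathbf 1\{\sigma\ge k\}\sqrt{P_{k-1}Q_{k-1}}\;\eta_k\le2\,\mathbb E_P\sum_{k\le\sigma}\eta_k\le2\eta.$$
On $\{Q_\sigma>4P_\sigma\}$ we have $(\sqrt{Q_\sigma}-\sqrt{P_\sigma})^2\ge Q_\sigma/4$. This event therefore has $Q$-probability at most $16\eta$.

The event $\{Q_\sigma\le4P_\sigma,\ \sigma<K\}$ has $Q$-probability at most $4P(\sum_k\eta_k>1)\le4\eta$. Outside these two events, $Q_k\le4P_k$ for all $k$. Both claims follow. ∎

### C.2 Proof of Lemma 2

**Part 1.** Let $U$ be the label of the mixture component in (6). The coordinates are independent given $U$, so
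$$\mathrm{DTC}(q)\le\mathcal H(X)-\sum_i\mathcal H(X^i\mid U)=\mathrm I(X;U)\le\mathcal H(U).$$
By (5) and $L\le H$, for large $H$,
$$\mathcal H(U)\le p\log\frac{eLH}p+2pH\log2\le2pH\le D.$$

**Part 2.** Consider the set of outputs
$$A=\{y:\ \langle c,m_N(y)\rangle\ge\rho_cn/4\text{ for some word }c\}.$$
Under $\mathbb P_0$, the terms $c^im_N^i$ are independent, centered and bounded by one. Under the component labeled $c$, they remain independent and have means $\rho_c\mathbb E_0(m_N^i)^2\ge\rho_c/2$, by (1).

In either case, Hoeffding's inequality bounds the probability of a one-sided deviation of $\rho_cn/4$ by $e^{-\rho_c^2n/32}\le e^{-4H}$. There are at most $L2^{2H+1}\le e^{3H}$ words. Hence
$$\mathbb P_0(Y_N\in A)\le e^{-H},\qquad q_{\rm end}(A)\ge0.9p.$$
Lemma 1 gives $p_{\rm output}(A)\le4e^{-H}+p/200\le p/100$. The total variation error is thus at least $0.89p$, and
$$\mathsf{KL}(q_{\rm end}\|p_{\rm output})\ge2\mathsf h(q_{\rm end},p_{\rm output})\ge(\sqrt{0.9}-0.1)^2p.$$
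Both bounds exceed $p/2=\varepsilon$. ∎

## References

- Chen, F., Chen, S., Chewi, S., Lu, J., Wang, L., and Zhang, M. S. (2026). Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
- Chen, S., Cong, K., and Li, J. (2025). Optimal inference schedules for masked diffusion models. Preprint.
- Chen, S. and Wang, L. (2026). Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.
- Cuff, P. (2016). Soft covering with high probability. *ISIT*.
- Dmitriev, D., Huang, Z., and Wei, Y. (2026a). Efficient sampling with discrete diffusion models: Sharp and adaptive guarantees. arXiv:2602.15008.
- Dmitriev, D., Huang, Z., and Wei, Y. (2026b). Provably adaptive sampling with uniform and remasking discrete diffusion models. arXiv:2608.23554.
- Foster, D. J., Han, Y., Qian, J., and Rakhlin, A. (2024). Online estimation via offline estimation: An information-theoretic framework. *NeurIPS*.
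- Jayram, T. S. (2009). Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX–RANDOM*.
- Lavenant, H. and Zanella, G. (2025). Error bounds and optimal schedules for masked diffusions with factorized approximations. Preprint.
- Li, G. and Yan, Y. (2025). $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. *ICLR*.
- Liang, J., Huang, Z., and Chen, Y. (2025). Low-dimensional adaptation of diffusion models: Convergence in total variation. *COLT*.
- Liang, Y., Tan, Z., Shroff, N., and Liang, Y. (2026). Sharp convergence rates for masked diffusion models. arXiv:2602.22505.
- Ren, Y., et al. (2025). Fast solvers for discrete diffusion models: Theory and applications of high-order algorithms. *NeurIPS*.
- *Score accuracy and the query complexity of diffusion sampling* (2026). arXiv:2612.27482.
- Wainwright, M. J. (2026). The information geometry of product-reference discrete diffusion: Interaction growth complexity and optimal scheduling. arXiv:2608.28949.
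- Xun, Z. and Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
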